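\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[round,semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Lap}{\mathbf{L}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\title{Why the best and the worst? Comparison designs that \\ preserve the ranking under compressive judgements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent
``\emph{Ordinal information on compared objects can be used to improve the quality of expert data during estimation and help reduce the number of comparisons that the experts need to perform.}''\footnote{Source: \citet[Abstract]{TKA2026}.}\par}

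\begin{abstract}
\noindent
We call pairwise judgements compressive if they are monotone in the ranking and a direct comparison never exceeds the product of the two comparisons through an intermediate alternative. Consistent ratios truncated at the top of the Saaty scale are an example. Which comparisons should be collected so that the priorities never reverse the ranking of such a decision-maker?

For the logarithmic least squares method, we prove a necessary and sufficient condition that applies to every connected design. It is turned into an explicit list for the 2-connected designs that compare the best alternative with the worst: the complete multipartite graphs whose parts consist of consecutive ranks, one family of bipartite graphs with an extra edge, and one graph on five vertices. The multipartite designs include that of the best-worst method. Under compressive judgements, they exclude reversals and ordinal violations for the incomplete eigenvector methods, too, with no bound on the intensities or the number of alternatives.

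If only the best and the worst of at least four alternatives are known in advance, the 2-connected designs with the least squares guarantee are exactly the best-worst and the complete designs, each with or without the comparison of the two extremes. Truncation alone already rules out all others.

\medskip\noindent\textbf{\emph{MSC} class}: 05C50, 90B50, 91B08

\medskip\noindent\textbf{\emph{JEL} classification number}: C44, D71
\end{abstract}

\clearpage

\section{Introduction} \label{Sec1}

A decision-maker who answers only some pairwise questions still expects the resulting weights to respect the ranking behind the answers. Whether they do so depends on two choices of the analyst: the weighting method, and the set of questions, which we call the \emph{design}. This paper is mainly about the second choice.

\subsection{Comparison designs}

The best-worst method \citep{Rezaei2015} first asks for the best and the worst of $n$ alternatives, and then collects the $2n-3$ comparisons that involve them. It has several competitors. \citet{SBT2022} recommend regular graphs of small diameter. \citet{SBJKT2023} compare regular graphs with designs that use ordinal information, including the Top~2 design, whose references are the two best alternatives. \citet{TKA2026} also consider the maximum difference design, which starts with the pairs farthest apart in the ranking. These studies evaluate designs by perturbing consistent matrices numerically.

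\subsection{Known guarantees against ordinal violations}

Weights show an \emph{ordinal violation} if an alternative is judged better than another but does not receive a higher weight \citep{GK1993}. For complete matrices, it is classical that the usual methods respect row dominance \citep{SV1984}; see also \citet{BD2002}. Incomplete matrices are more delicate. Both the logarithmic least squares method (LLSM) and the eigenvector method can violate acyclic preferences \citep{CR2016}, although a lexicographic completion avoids this when all intensities are equal \citep{Csato2024}.

For the best-worst method, \citet{TWP2023} find violations by the models of \citet{Rezaei2015,Rezaei2016} and \citet{BR2019}. The work closest to ours is \citet{Csato2025}. It proves that LLSM has no violation in a best-worst matrix if all intensities lie between $p$ and $p^3$ for some $p>1$, apart from possible ties at the boundary. The exponent can be raised to $3+4/(n-3)$ if the comparison of the two extremes is the largest. \citet{CB2026} survey the topic.

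\subsection{The research gap}

The guarantees of \citet{Csato2025} concern one method and one design. As that paper notes, they also lose their force when $p$ is close to one, for instance, when the best alternative has a close rival. To our knowledge, it is not known whether the best-worst design protects the ranking any better than other designs do.

A natural test is provided by the scale itself. A bounded scale forces even a perfectly consistent decision-maker to understate large ratios \citep{Murphy1993}. Such an error is systematic, and one would like a design in which it cannot reverse the ranking.

\subsection{Main contributions}

Number the alternatives from the best to the worst. We call the judgements \emph{compressive} if, for all $i<j<k$,
\[
\max\{a_{ij},a_{jk}\}\le a_{ik}\le a_{ij}a_{jk}.
\]
A design is \emph{tiered} if the ranks are divided into cyclically consecutive groups, and two alternatives are compared exactly when they belong to different groups. The best-worst design is tiered. We prove four theorems.

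\begin{enumerate}
\item On a tiered design, compressive judgements lead to no reversal and no ordinal violation. This holds for LLSM, for two incomplete eigenvector methods, and for every even, differentiable, strictly convex penalty on the logarithmic errors (Theorem~\ref{Theo1}).

\item For an arbitrary connected design, LLSM avoids reversals for all compressive judgements if and only if $n-1$ electrical flows in the comparison graph satisfy a sign condition (Theorem~\ref{Theo2}).

\item The 2-connected designs that compare the two extremes and satisfy this condition are classified completely (Theorem~\ref{Theo3}).

\item Suppose that $n\ge4$, only the two extremes are known in advance, and the true ratios are reported through a fixed continuous, non-decreasing function that is not a power function. Then at most four 2-connected designs avoid reversals under LLSM: the best-worst and the complete designs, with or without the comparison of the extremes. The three incomplete ones do so exactly when the function is submultiplicative (Theorem~\ref{Theo4}).
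\end{enumerate}

\subsection{The significance of the results and their practical relevance}

The theorems give a mathematical reason for comparing everything with the best and the worst. An analyst who knows only the extremes, wants a 2-connected design so that the answers can be cross-checked, and does not want the upper end of the scale to reverse the LLSM ranking has essentially two options: the best-worst questions or all questions.

If more of the ranking is known, any proposed design can be tested by Theorem~\ref{Theo2} before a single judgement is collected.

\subsection{Structure}

Section~\ref{Sec2} introduces the model. Section~\ref{Sec3} states and proves the results. Section~\ref{Sec4} compares them with earlier guarantees and describes their limits.

\section{Compressive judgements, designs, and priorities} \label{Sec2}

Let $V=\{1,\dots,n\}$, $n\ge3$, be the set of alternatives, numbered from the best to the worst, and write $[i,j]=\{i,\dots,j\}$. The positive reciprocal matrix $\mathbf A=[a_{ij}]$ contains the answers that the decision-maker would give to all questions. Let $x_{ij}=\log a_{ij}$.

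\begin{definition}
Matrix $\mathbf A$ is \emph{compressive} if $a_{ij}>1$ for all $i<j$, and $\max\{a_{ij},a_{jk}\}\le a_{ik}\le a_{ij}a_{jk}$ for all $i<j<k$.
\end{definition}

The lower bound is a form of weak consistency \citep{BD2002}. The two bounds are the multiplicative analogues of strong stochastic transitivity and the stochastic triangle inequality, as used by \citet{YBKJ2012}.

Place $1,\dots,n$ around a circle. A compressive matrix satisfies
\begin{align}
x_{iu}&\ge x_{ju} &&\text{for all $i<j$ and all $u$}, \label{eqM}\\
\tau(i,j,k):=x_{ij}+x_{jk}+x_{ki}&\ge0 &&\text{whenever $i,j,k$ are in cyclic order}. \label{eqT}
\end{align}
Conversely, \eqref{eqM}, \eqref{eqT}, and $x_{i,i+1}>0$ for all $i<n$ imply that $\mathbf A$ is compressive.

A \emph{response function} is a continuous, non-decreasing $F:[1,\infty)\to[1,\infty)$ with $F(1)=1$ and $F(r)>1$ for $r>1$. A decision-maker with true weights $\omega_i\ge\omega_j$ reports $a_{ij}=F(\omega_i/\omega_j)$. If $F$ is \emph{submultiplicative}, that is, $F(rr')\le F(r)F(r')$, then distinct true weights give a compressive matrix. The leading example is truncation, $F(r)=\min\{r,9\}$.

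A \emph{design} is a connected simple graph $G=(V,E)$. Only the entries $a_{ij}$ with $ij\in E$ are observed. The neighbourhood of $i$ is $N(i)$ and its degree is $d_i$. The design is \emph{2-connected} if it remains connected after any one alternative is deleted.

\begin{definition}
A design is \emph{tiered} if the circle can be partitioned into at least two arcs, called tiers, such that $ij\in E$ exactly when $i$ and $j$ are in different tiers.
\end{definition}

The best-worst design has the tiers $\{1\}$, $[2,n-1]$, $\{n\}$. Omitting the comparison of the extremes merges two of them into the tier $\{n,1\}$.

\begin{definition}
A design is \emph{rank-preserving} for a weighting method if the weights satisfy $w_1\ge\dots\ge w_n$ for every compressive matrix.
\end{definition}

For positive weights, let $y_i=\log w_i$ and $r_{ij}=x_{ij}-y_i+y_j$. We call the weights \emph{balanced} if, for some strictly increasing $\psi$ with $\psi(0)=0$,
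\begin{equation} \label{eqB}
\sum_{j\in N(i)}\psi(r_{ij})\quad\text{has the same value for every } i.
\end{equation}
The minimisers of $\sum_{ij\in E}\rho(r_{ij})$, where $\rho$ is even, differentiable, and strictly convex, are balanced with $\psi=\rho'$. LLSM is the case $\rho(r)=r^2$. The eigenvector method of \citet{Harker1987} solves $\sum_{j\in N(i)}a_{ij}w_j+(n-d_i)w_i=\lambda w_i$, so its weights are balanced with $\psi(r)=e^r-1$.

The other common eigenvector method chooses positive values for the missing entries to minimise the dominant eigenvalue, and takes the right Perron vector of this \emph{eigenvalue-optimal completion} \citep{SOD1998}. This completion and the normalised LLSM weights exist and are unique for every connected design \citep[Theorems~2 and~4]{BFR2010}.

We use the standard electrical view of a graph \citep{DS1984}. Let $\Lap$ be the Laplacian, so $(\Lap h)_i=\sum_{j\in N(i)}(h_i-h_j)$. Write $\e_i$ for a unit vector and $\one_S$ for the indicator vector of a set $S$. The \emph{potential} $\varphi^{st}$ is the solution of $\Lap\varphi=\e_s-\e_t$ whose entries sum to zero. Since $\Lap$ is symmetric,
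\begin{equation} \label{eqR}
\varphi^{st}_i-\varphi^{st}_j=\varphi^{ij}_s-\varphi^{ij}_t.
\end{equation}
For every vector $g$, we have
\begin{equation} \label{eqG}
\sum_{ij\in E}(\varphi^{st}_i-\varphi^{st}_j)(g_i-g_j)=g_s-g_t.
\end{equation}
The LLSM equations $(\Lap y)_i=\sum_{j\in N(i)}x_{ij}$, multiplied by $\varphi^{st}_i$ and summed, give
\begin{equation} \label{eqY}
y_s-y_t=\sum_{ij\in E}(\varphi^{st}_i-\varphi^{st}_j)x_{ij}.
\end{equation}
Each edge is counted once in these sums, and its orientation is irrelevant.

\begin{lemma}[Minimum principle] \label{Lem1}
Let $\Lap h=b\ne0$. Every minimiser $v$ of $h$ has $b_v\le0$, and if $b_v=0$, then all neighbours of $v$ are minimisers. Some minimiser has $b_v<0$. If $G$ is 2-connected, then $\varphi^{st}_t<\varphi^{st}_v<\varphi^{st}_s$ for all $v\ne s,t$.
\end{lemma}

\begin{proof}
At a minimiser, all terms of $(\Lap h)_v$ are non-positive. If $b$ vanished at every minimiser, connectedness would make $h$ constant. Finally, if some $v\ne t$ minimised $\varphi^{st}$, the minimum would spread to $s$ along a path avoiding $t$, which is impossible. The maximum is treated in the same way.
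\end{proof}

\section{The main results} \label{Sec3}

\subsection{A guarantee for tiered designs}

\begin{theorem} \label{Theo1}
Let the design be tiered and let $\mathbf A$ be compressive. Assume that the weights are balanced or come from the eigenvalue-optimal completion. Then $w_1\ge\dots\ge w_n$, and $w_i>w_j$ whenever $i<j$ are compared. In particular, there is no ordinal violation.
\end{theorem}

\begin{proof}
Fix $s<n$ and $t=s+1$. It suffices to show that $w_s\ge w_t$, with strict inequality if $s$ and $t$ are in different tiers $S$ and $T$. In that case, $s$ is the last element of the arc $S$ and $t$ is the first element of the arc $T$.

\emph{Balanced weights.} Note that $r_{ij}$ is defined for unobserved pairs, too. First,
\begin{equation} \label{eqIn}
r_{ij}\ge0\quad\text{if $i$ precedes $j$ on the arc of a tier.}
\end{equation}
Indeed, \eqref{eqT} gives $r_{iu}\le r_{ij}+r_{ju}$ for all $u\in N(i)=N(j)$. If $r_{ij}<0$, the sum in \eqref{eqB} is smaller at $i$ than at $j$.

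If $s$ and $t$ share a tier and $y_s<y_t$, then \eqref{eqM} gives $r_{su}>r_{tu}$ for all $u$, contradicting \eqref{eqB}.

Suppose that they are in different tiers and $y_s\le y_t$. Then $r_{su}\ge r_{tu}$ for all $u$, and $r_{st}>0$. By \eqref{eqIn}, $r_{su}\ge r_{tu}\ge0$ for $u\in T$, and $r_{tu}\le r_{su}\le0$ for $u\in S$. Therefore,
\[
\sum_{u\notin S}\psi(r_{su})>\sum_{u\notin S\cup T}\psi(r_{su})\ge\sum_{u\notin S\cup T}\psi(r_{tu})\ge\sum_{u\notin T}\psi(r_{tu}),
\]
which again contradicts \eqref{eqB}.

\emph{The eigenvalue-optimal completion.} Denote it by $[\hat a_{ij}]$, its dominant eigenvalue by $\lambda$, and its left Perron vector by $\ell$. For a missing pair, the derivative of $\lambda$ with respect to $\log\hat a_{ij}$ is proportional to $\ell_i\hat a_{ij}w_j-\ell_j\hat a_{ji}w_i$. It vanishes, so $\hat a_{ij}=z_i/z_j$ within each tier, where $z_i=\sqrt{w_i/\ell_i}$.

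For $i$ in a tier $S$, put
\[
\mu_i=\sum_{u\notin S}a_{iu}w_u,\qquad \nu_i=\sum_{u\notin S}\frac{\ell_u}{a_{iu}},\qquad \kappa=\sum_{j\in S}\sqrt{\ell_jw_j}.
\]
The eigenvector equations are $\lambda w_i=\kappa z_i+\mu_i$ and $\lambda\ell_i=\kappa/z_i+\nu_i$. Since $w_i/z_i=\ell_iz_i$, they imply $z_i^2=\mu_i/\nu_i$. Hence $\hat a_{ij}^2=(\mu_i/\mu_j)(\nu_j/\nu_i)$ for $i,j\in S$.

Both factors are weighted means of the ratios $a_{iu}/a_{ju}$, $u\notin S$. Thus $\hat a_{ij}\ge1$ if $i<j$, by \eqref{eqM}, and $\hat a_{ij}\le a_{ij}$ if $i$ precedes $j$ on the arc, by \eqref{eqT}.

If $s$ and $t$ share a tier, then $\hat a_{su}/\hat a_{tu}=\hat a_{st}\ge1$ for $u$ in this tier. Otherwise, $\hat a_{su}\ge a_{su}\ge a_{tu}$ for $u\in S$, and $\hat a_{tu}\le a_{tu}\le a_{su}$ for $u\in T$. The remaining columns are covered by \eqref{eqM}. So row $s$ of the completion dominates row $t$, strictly in column $t$ if the tiers differ. Multiplying the two rows by $w$ finishes the proof.
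\end{proof}

The three traditional best-worst models are not covered by Theorem~\ref{Theo1}, but a slightly stricter condition protects them as well. Write $B=1$ and $W=n$. The models of \citet{Rezaei2015}, \citet{BR2019}, and \citet{Rezaei2016} minimise $\xi$ over weights summing to one, subject to
\[
|w_i/w_k-a_{ik}|\le\xi,\qquad |r_{ik}|\le\xi,\qquad\text{or}\qquad |w_i-a_{ik}w_k|\le\xi,
\]
respectively, for all compared pairs $i<k$. See \citet{WLZQR2024} for an analytical treatment of the first model.

\begin{proposition} \label{Prop1}
If $\max\{a_{Bj},a_{jW}\}<a_{BW}\le a_{Bj}a_{jW}$ for all $j\ne B,W$, then every optimal solution of these three models satisfies $w_B>w_j>w_W$ for all such $j$.
\end{proposition}

\begin{proof}
The assumption implies $a_{Bj},a_{jW}>1$, which settles the case of $\xi=0$. Let the optimal $\xi$ be positive.

In the first two models, each positive ratio $w_i/w_k$ is confined to an interval $[l_{ik},h_{ik}]$, where $l_{ik}\ge0$ and $h_{ik}$ is $a_{ik}+\xi$ or $a_{ik}e^\xi$. A positive value of $w_B/w_W$ is feasible exactly when it lies in $[l_{BW},h_{BW}]$ and in every $[l_{Bj}l_{jW},h_{Bj}h_{jW}]$. Here $h_{Bj}h_{jW}>h_{BW}$. If $w_B/w_W<h_{BW}$, a slightly larger ratio satisfies all these bounds strictly, so $\xi$ can be reduced. Hence $w_B/w_W=h_{BW}$. This exceeds both $h_{Bj}\ge w_B/w_j$ and $h_{jW}\ge w_j/w_W$, as required.

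In the third model, every weight equals one of the upper bounds set by the other weights; otherwise, increasing it and renormalising would reduce $\xi$. In particular, $w_W>0$. If $w_B=a_{Bj}w_j+\xi$ for some $j\ne B,W$, the tight upper bound on $w_j$ must be $w_j=a_{jW}w_W+\xi$. Then $w_B>a_{BW}w_W+\xi$, which is infeasible. Consequently,
\[
w_B=a_{BW}w_W+\xi>a_{jW}w_W+\xi\ge w_j,
\]
and $a_{Bj}w_j\ge w_B-\xi=a_{BW}w_W$ gives $w_j>w_W$.
\end{proof}

\subsection{An exact test for an arbitrary design}

For $s\in V$, let $R_s$ be the list $s+2,s+3,\dots,s-1$, with indices read around the circle. Consider the condition
\[
(C_s)\qquad \varphi^{s,s+1}_i\ge\varphi^{s,s+1}_j\quad\text{whenever $ij\in E$ and $i$ precedes $j$ in $R_s$.}
\]
It says that a current sent from $s$ to $s+1$ never moves backwards in the list of the other alternatives.

\begin{theorem} \label{Theo2}
A connected design is rank-preserving for LLSM if and only if $(C_s)$ holds for all $1\le s\le n-1$. If one of these conditions fails, a reversal occurs for a compressive matrix with all entries between $1/9$ and $9$.
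\end{theorem}

\begin{proof}
Fix $s<n$, and let $t=s+1$ and $\varphi=\varphi^{st}$. Adding \eqref{eqG} with $g_i=x_{si}$ to \eqref{eqY} gives
\[
y_s-y_t=x_{st}+\sum_{ij\in E}(\varphi_i-\varphi_j)\,\tau(s,i,j).
\]
Assume $(C_s)$. The edges at $s$ contribute zero. The edges inside $R_s$ contribute non-negative terms by \eqref{eqT}. For $u\in N(t)$, we have $\varphi_t\le\varphi_u$ by Lemma~\ref{Lem1}, and $\tau(s,t,u)\le x_{st}$ by \eqref{eqM}. Therefore,
\[
y_s-y_t\ge x_{st}+x_{st}\sum_{u\in N(t)}(\varphi_t-\varphi_u)=x_{st}-x_{st}=0.
\]

Now suppose that $(C_s)$ fails. If $i$ precedes $j$ in $R_s$, set
\[
z_{ij}=-z_{ji}=\max\{\varphi_j-\varphi_i,0\},
\]
and let all other entries of $z$ be zero. Then $z$ satisfies \eqref{eqT}. For triples inside $R_s$, this is the subadditivity of the positive part. For triples with exactly one of $s,t$, it follows from $z_{ij}\ge0$, and for triples with both, the sum is zero.

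Choose $g$ such that $g_s-g_t=\eta>0$ and $g_k-g_{k+1}>2\max_{i,j}|z_{ij}|$ for all other $k<n$. For $\delta>0$, the entries $x_{ij}=\delta(g_i-g_j+z_{ij})$ satisfy \eqref{eqT}, and they satisfy \eqref{eqM} strictly. So they define a compressive matrix. By \eqref{eqG} and \eqref{eqY},
\[
y_s-y_t=\delta\Big(\eta-\sum_{ij\in E}z_{ij}^2\Big).
\]
The sum is positive because $(C_s)$ fails. A small $\eta$ gives a reversal, and a small $\delta$ puts all entries between $1/9$ and $9$.
\end{proof}

\begin{remark} \label{Rem1}
The conditions are also necessary for balanced weights with a continuously differentiable $\psi$ such that $\psi'(0)>0$, including Harker's method. Take $y$, normalised to sum zero, and the common value in \eqref{eqB} as the unknowns. At $x=0$, $y=0$, the Jacobian is invertible because $G$ is connected. By the implicit function theorem, the data $\delta x$ have a solution $\delta y^{\mathrm{LLSM}}(x)+o(\delta)$, which inherits every strict reversal for small $\delta$.
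\end{remark}

\subsection{The classification}

\begin{theorem} \label{Theo3}
Let $G$ be a 2-connected design in which alternatives $1$ and $n$ are compared. It is rank-preserving for LLSM if and only if one of the following holds.
\begin{enumerate}
\item[(a)] $G$ is tiered.
\item[(b)] $V$ is the disjoint union of two intervals $C$ and $D$, where $|D|\ge2$ and $3\le|C|\le|D|+2$. The edges are all pairs between $C$ and $D$, and the pair formed by the two ends of $C$.
\item[(c)] $n=5$ and $E=\{13,14,15,24,25,35\}$.
\end{enumerate}
\end{theorem}

In Lemmas~\ref{Lem2}--\ref{Lem5}, $G$ is 2-connected, has the edge $1n$, and satisfies $(C_1),\dots,(C_{n-1})$. These assumptions are invariant under the \emph{reflection} $i\mapsto n+1-i$.

Two observations will be needed. First, apply $(C_s)$, $2\le s\le n-2$, to the edge between $n$ and $1$. By \eqref{eqR},
\begin{equation} \label{eqD}
\varphi^{n1}_2\ge\varphi^{n1}_3\ge\dots\ge\varphi^{n1}_{n-1},
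\end{equation}
so $(C_n)$ holds as well. Second,
\begin{quote}
(F)\quad if $v$ is the first or the last element of $R_s$ and is adjacent to neither $s$ nor $s+1$, then $\varphi^{s,s+1}$ is constant on $N(v)$.
\end{quote}
Indeed, by $(C_s)$, the terms of $(\Lap\varphi^{s,s+1})_v=0$ all have the same sign, so they all vanish.

\begin{lemma} \label{Lem2}
If $i'\le i<j\le j'$ and $ij\in E$, then $i'j'\in E$.
\end{lemma}

\begin{proof}
We first show that $N(v)$ is consecutive in the cyclic list $v+1,\dots,v-1$. Otherwise, some $k\notin N(v)$ splits the rest of the list into an initial part $U$ and a final part $U'$, both meeting $N(v)$. Let
\[
h=\sum_{j\in N(v)\cap U}\varphi^{vj},\qquad h'=\sum_{j\in N(v)\cap U'}\varphi^{vj}.
\]
By \eqref{eqR} and the conditions $(C_s)$, vector $h$ is non-increasing along $k,U'$, and $h'$ is non-decreasing along $U,k$. Since $\Lap(h+h')=\Lap\e_v$, the sum $h+h'$ is constant outside $v$. Thus $h$ is non-increasing along the whole list.

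By Lemma~\ref{Lem1}, $h$ has a minimiser in $U$, so every element of $U'$ is a minimiser. One of them is adjacent to $v$, and $\Lap h$ vanishes there. Hence $v$ is a minimiser, contradicting $(\Lap h)_v>0$.

Next, every $v<n$ has a neighbour in $\{n,1,\dots,v-1\}$. This holds for $v=1$. Suppose that $s$ has such a neighbour $j$, and let $t=s+1<n$. By Lemma~\ref{Lem1}, $\varphi^{st}_j<\varphi^{st}_s$. A vertex of $R_s$ with a neighbour of higher potential also has one of lower potential. So a path of strictly decreasing potential leads from $j$ to $t$. By $(C_s)$, it moves forwards in $R_s$, and its last vertex before $t$ belongs to $\{n,1,\dots,s-1\}$. This completes the induction.

The two claims show that if $ij\in E$ and $i<j$, then $[j,n]\subseteq N(i)$. By reflection, $[1,i]\subseteq N(j)$. Applying these facts in turn proves the lemma.
\end{proof}

Cut the sequence $1,\dots,n$ between $k$ and $k+1$ whenever these two are adjacent, and call the pieces \emph{segments}. By Lemma~\ref{Lem2}, alternatives in different segments are adjacent. If no segment contains an edge, $G$ is tiered. It remains to study segments that contain an edge.

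\begin{lemma} \label{Lem3}
Let $C=[\alpha,\beta]$ be a segment containing an edge, and let $s=\alpha$, $t=\alpha+1$. Then $K=N(t)$ is a proper subset of $N(s)$. Put $P=N(s)\setminus K$ and
\[
\chi=\varphi^{st}-\frac{\e_s}{d_s}+\frac{\e_t}{d_t},\qquad \sigma=\frac1{d_s},\qquad \varepsilon=\frac1{d_t}-\frac1{d_s}>0.
\]
Then
\begin{equation} \label{eqChi}
\Lap\chi=\frac{\one_{N(s)}}{d_s}-\frac{\one_{N(t)}}{d_t}=\sigma\one_P-\varepsilon\one_K.
\end{equation}
If some $k\in K$ and all its non-neighbours minimise $\chi$, then $K\cap C=\emptyset$.
\end{lemma}

\begin{proof}
For the moment, let $s\in C$ be maximal such that $\alpha,\dots,s$ have the same neighbourhood, and let $t=s+1$. Since $\alpha\beta\in E$ by Lemma~\ref{Lem2}, we have $t\in C$. So $t$ is not adjacent to $s$, nor to any of $\alpha,\dots,s$. Lemma~\ref{Lem2} now gives $N(t)\subsetneq N(s)$. Define $K$, $P$, and $\chi$ for this pair. Equation~\eqref{eqChi} follows from $\Lap\e_v=d_v\e_v-\one_{N(v)}$. By Lemma~\ref{Lem1}, $K$ contains a minimiser of $\chi$ and $P$ contains none.

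If $s>\alpha$, then (F) applied to $s-1$ makes $\chi$ constant on $N(s-1)=P\cup K$, a contradiction. Hence $s=\alpha$.

For the last statement, add a constant to $\chi$ so that its minimum is zero. Equation~\eqref{eqChi} at $k$ gives $\varepsilon=\sum_{u\in V}\chi_u$. At any $v\in K$, it gives
\[
\varepsilon=\sum_{u\in N(v)}(\chi_u-\chi_v)\le\sum_{u\in N(v)}\chi_u.
\]
So $v$ is adjacent to every vertex where $\chi$ is positive, in particular to all of $P$. By Lemma~\ref{Lem2}, both $N(s)\cap C$ and $K\cap C$ are final parts of $C$, and their difference is $P$. If $K\cap C\ne\emptyset$, its first element directly follows an element of $P$. But consecutive elements of a segment are not adjacent.
\end{proof}

The potentials can be computed segment by segment. Let $S\ne V$ be a union of segments, and let $\Lap_S$ be the Laplacian of the subgraph induced by $S$. If $\Lap\varphi=b$ and the entries of $\varphi$ sum to zero, then
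\[
b_S=\big(\Lap_S+(n-|S|)\mathbf I\big)\varphi_S+(\one^\top\varphi_S)\one.
\]
Summing the entries gives $\one^\top b_S=n\one^\top\varphi_S$. Hence
\begin{equation} \label{eqJ}
\varphi_S=\big(\Lap_S+(n-|S|)\mathbf I\big)^{-1}\Big(b_S-\frac{\one^\top b_S}{n}\one\Big).
\end{equation}

\begin{lemma} \label{Lem4}
If a segment $C=[\alpha,\beta]\ne V$ contains an edge, then $G$ is of type (b).
\end{lemma}

\begin{proof}
Let $D=V\setminus C$, $c=|C|\ge3$, and $m=|D|$. Use the notation of Lemma~\ref{Lem3}. By \eqref{eqJ}, $\chi=0$ on $D$. By $(C_\alpha)$, $\chi\ge0$ on $[\alpha+2,\beta]$. Since $K$ contains a minimiser, the minimum is zero. Any $k\in D$ satisfies the hypothesis of Lemma~\ref{Lem3}, so $\alpha+1$ has no neighbour in $C$.

By Lemma~\ref{Lem2}, every edge inside $C$ therefore contains $\alpha$. By reflection, it also contains $\beta$. Thus $\alpha\beta$ is the only edge inside $C$, and 2-connectedness gives $m\ge2$.

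Now let $t$ be the cyclic successor of $\beta$, and let $\varphi=\varphi^{\beta t}$. Formula~\eqref{eqJ} yields
\[
\varphi_\alpha=\frac1{m(m+2)}-\frac1{nm}=\frac{c-2}{nm(m+2)}>0.
\]
By $(C_\beta)$, $\varphi_v\ge\varphi_\alpha$ for all $v\in D\setminus\{t\}$. On a segment containing neither $\beta$ nor $t$, the potential would be zero by \eqref{eqJ}. So $D$ is a single segment, starting at $t$.

If $D$ contained an edge, the first part of the proof would apply to $D$, and its last element would have potential $-(m-2)/(nc(c+2))<0$. Hence $D$ has no edge, and \eqref{eqJ} gives $\varphi_v=1/(nc)$ on $D\setminus\{t\}$. Finally,
\begin{equation} \label{eqSize}
\frac1{nc}\ge\frac{c-2}{nm(m+2)}\iff(c-1)^2\le(m+1)^2\iff c\le m+2. \qedhere
\end{equation}
\end{proof}

\begin{lemma} \label{Lem5}
If $V$ is a single segment, then $G$ is of type (c).
\end{lemma}

\begin{proof}
All degrees are at least two. Lemmas~\ref{Lem2} and~\ref{Lem3} and their reflections give
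\[
N(1)=[p,n],\quad N(2)=[p',n],\quad N(n-1)=[1,q'],\quad N(n)=[1,q],
\]
where $3\le p<p'\le n-1$ and $2\le q'<q\le n-2$. In particular, $n\ge5$.

\emph{Step 1: $p=3$ and $q=n-2$.} Take $\chi$ from Lemma~\ref{Lem3}, with $P=[p,p'-1]$ and $K=[p',n]$, and add a constant so that $\chi_n=0$. By $(C_1)$, $\chi_u\ge\chi_v$ for all edges with $3\le u<v$. In particular, $\chi\ge0$ on $[3,q]$. Equation~\eqref{eqChi} at $n$ reads
\begin{equation} \label{eqN}
\chi_1+\dots+\chi_q=\varepsilon.
\end{equation}

Suppose that $p>3$. Then $3$ is adjacent to neither $1$ nor $2$, so it is adjacent to $n-1$ and $n$. By (F), $\chi_{n-1}=0$. The equation at $n-1$ is $\chi_1+\dots+\chi_{q'}=\varepsilon$, and comparison with \eqref{eqN} gives $\chi_q=0$. As $q$ is not adjacent to $n-1$, we have $N(q)=[1,k]\cup\{n\}$ for some $1\le k<q$.

Assume that $k\ge2$, so $q\in K$. The equation at $q$ is $\chi_1+\dots+\chi_k=\varepsilon$, hence $\chi=0$ on $[k+1,q]$. Every $v>q$ belongs to $K$ and satisfies $[1,k]\subseteq N(v)\subseteq[1,q]$. Its equation becomes $\varepsilon-d_v\chi_v=\varepsilon$, so $\chi_v=0$. Thus $\chi\ge0$ on $K$, and $n$ and all its non-neighbours are minimisers. Lemma~\ref{Lem3} gives $K=\emptyset$, a contradiction.

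Assume that $k=1$, so $q\in P$. The equation at $q$ gives $\chi_1=-\sigma$. A vertex $u\in[3,q]$ has no neighbour in $[2,u-1]$. Therefore, its equation states that
\[
\sum_{v\in N(u),\,v>u}(\chi_u-\chi_v)
\]
equals $0$ if $u<p$, and $-\chi_u$ if $u\in P$. All terms are non-negative, and the term for $v=n$ is $\chi_u$. Hence $\chi_u=0$, and \eqref{eqN} reduces to $\chi_1+\chi_2=\varepsilon$. By \eqref{eqChi}, $\chi_1$ and $\chi_2$ are the means of $\chi$ over $N(1)$ and $N(2)$, and $\chi_1-\chi_2=\chi^\top\Lap\chi>0$. It follows that $\varepsilon<2\chi_1<0$, a contradiction.

Consequently, $p=3$, and $q=n-2$ by reflection. If $n=5$, then $p'=4$, and $G$ is of type~(c).

\emph{Step 2: $n\ge6$ is impossible.} Let $\varphi=\varphi^{n1}$, which satisfies \eqref{eqD}. By Step~1, every $v\in[3,n-2]$ is adjacent to $1$ and $n$. So $I_v=V\setminus N(v)$ is an interval in $[2,n-1]$ that contains $v-1$, $v$, and $v+1$. As the entries of $\varphi$ sum to zero,
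\begin{equation} \label{eqI}
d_v\varphi_v+\sum_{u\in I_v}\varphi_u=0.
\end{equation}
Thus $\varphi$ either vanishes on $I_v$ or takes both signs there.

It cannot vanish on all of $[2,n-1]$, since the equation at $2$ would give $\varphi_n=\varphi_2$, contrary to Lemma~\ref{Lem1}. Hence $\varphi_2>0$ or $\varphi_{n-1}<0$. By \eqref{eqD} and by \eqref{eqI} at $3$ and $n-2$, each of these inequalities implies the other. Let $i$ be the last index in $[2,n-1]$ with positive potential, and $j$ the first with negative potential. Then $j\in I_3$ and $i\in I_{n-2}$.

If $3\le v\le n-3$ and $v$ is not adjacent to $v+2$, then (F) shows that $\varphi^{v+1,v+2}$ has the same value at $1$ and $n$. By \eqref{eqR},
\begin{equation} \label{eqFlat}
\varphi_{v+1}=\varphi_{v+2}.
\end{equation}
If $j\ge5$, then $j\in I_3$ and Lemma~\ref{Lem2} allow $v=j-2$ in \eqref{eqFlat}, contradicting the choice of $j$. So $j\le4$, and $i\ge n-3$ by reflection. Since $i<j$, this forces $n=6$, $i=3$, and $j=4$.

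Now $I_3$ is $[2,4]$ or $[2,5]$, and in the latter case $\varphi_5=\varphi_4$ by \eqref{eqFlat}. Equation~\eqref{eqI} gives
\[
2|\varphi_4|\ge(d_3+1)\varphi_3+\varphi_2\ge4\varphi_3.
\]
By reflection, $2\varphi_3\ge4|\varphi_4|$. These inequalities are incompatible with $\varphi_3>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Theo3}]
Necessity follows from Theorem~\ref{Theo2} and Lemmas~\ref{Lem2}--\ref{Lem5}. Type (a) is rank-preserving by Theorem~\ref{Theo1}. For the other two types, we check the conditions $(C_s)$.

In type (b), assume by reflection that $C=[1,c]$, and let $m=|D|$. If $N(s)=N(s+1)$, the potential vanishes on $R_s$. Three values of $s$ remain, and \eqref{eqJ} applies to each.
\begin{itemize}
\item For $s=1$, the only non-zero potential on $R_s$ is $1/(m(m+2))$ at $c$, which precedes $D$.
\item For $s=c-1$, the only non-zero potential on $R_s$ is $-1/(m(m+2))$ at $1$, which follows $D$.
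\item For $s=c$, the potential is $1/(nc)$ on $D\setminus\{c+1\}$ and $-1/(nm)$ on $[2,c-1]$. The edges at $1$ are covered by \eqref{eqSize}.
\end{itemize}

In type (c), the potentials for $s=1$ and $s=2$ are, up to increasing affine transformations, $(10,0,8,5,6)$ and $(5,13,0,9,6)$. They satisfy the required inequalities, which are $\varphi_3\ge\varphi_5$ for $s=1$, and $\varphi_4,\varphi_5\ge\varphi_1$ for $s=2$. Reflection covers $s=3$ and $s=4$.
\end{proof}

\begin{corollary} \label{Cor1}
Let $n\ge7$. Among the 2-connected designs that compare $1$ with $n$ and have at most $2n-3$ comparisons, exactly five are rank-preserving for LLSM. One is the best-worst design. In the others, the two best or the two worst alternatives are compared with all remaining ones, with or without a comparison between the two references.
\end{corollary}

\begin{proof}
In type (b), $n\ge7$ implies $|C|,|D|\ge3$, so there are more than $3(n-3)>2n-3$ edges. In a tiered design, let $k$ alternatives lie outside a largest tier. All degrees are at least $k$, so $k\ge4$ gives at least $2n$ edges. For $k=3$, there are at least $3(n-3)$ edges, and $k=1$ gives a star. Hence $k=2$, and the largest tier is $[2,n-1]$, $[3,n]$, or $[1,n-2]$.
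\end{proof}

\subsection{When only the best and the worst are known}

We now fix the design before the rest of the ranking is known. Its vertices are $B$, $W$, and $n-2$ \emph{middle} alternatives. True weights are \emph{admissible} if they are distinct, with the largest at $B$ and the smallest at $W$. A pair is \emph{reversed} if $\omega_i>\omega_j$ but $w_i<w_j$. Alternatives $i$ and $j$ are \emph{twins} if $N(i)\setminus\{j\}=N(j)\setminus\{i\}$.

\begin{theorem} \label{Theo4}
Let $n\ge4$, let $G$ be 2-connected, and let $F$ be a response function that is not a power function.
\begin{enumerate}
\item[(a)] For some admissible true weights, LLSM reverses at least $1/27$ of those pairs of middle alternatives that are not twins.
\item[(b)] LLSM reverses no pair for any admissible true weights if and only if either $G$ is complete, or $F$ is submultiplicative and $G$ is one of the following: the best-worst design, the best-worst design without the edge $BW$, or the complete design without the edge $BW$.
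\end{enumerate}
\end{theorem}

\begin{proof}
A continuous multiplicative function is a power function. So there are $r,r'>1$ such that
\[
\theta=\log F(r)+\log F(r')-\log F(rr')\ne0.
\]
Temporarily allow ties, and use only three true weights: $rr'$ (high), $r'$ (medium), and $1$ (low). Let $B$ be high and $W$ be low. Put $z_{uv}=-z_{vu}=1$ if $u$ is high and $v$ is low, and let all other entries of $z$ be zero. Then $x_{uv}=g_u-g_v-\theta z_{uv}$, where $g$ takes the values $\log(F(r)F(r'))$, $\log F(r')$, and $0$ on the three levels. If $i$ and $j$ have the same level, \eqref{eqG} and \eqref{eqY} give
\begin{equation} \label{eqZ}
y_i-y_j=-\theta Z,\qquad Z=\sum_{uv\in E}(\varphi^{ij}_u-\varphi^{ij}_v)z_{uv}.
\end{equation}

(a) Choose the levels of the middle alternatives independently and uniformly. Fix two of them, $i$ and $j$, that are not twins. Condition on the event that their levels agree, which has probability $1/3$.

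Merge $i$ and $j$ into one middle vertex $o$. Let $c_{uv}$ be the total current of $\varphi^{ij}$ from $u$ to $v$ in the merged graph, that is, the sum of the potential differences over the corresponding edges. The net current is now zero at every vertex, and $Z$ is the sum of $c_{uv}z_{uv}$ over unordered pairs. Some $v\ne i,j$ is adjacent to exactly one of $i$ and $j$, so $c_{ov}\ne0$ by Lemma~\ref{Lem1}.

Suppose that $c_{uv}\ne0$ for two middle vertices of the merged graph. Fix all other levels, and regard $Z$ as a function of the levels of $u$ and $v$. Terms that depend on at most one of them cancel in
\[
Z(\text{high},\text{low})-Z(\text{high},\text{medium})-Z(\text{medium},\text{low})+Z(\text{medium},\text{medium})=c_{uv}.
\]
Thus $Z\ne0$ with conditional probability at least $1/9$.

Otherwise, $c_{Bv}=c_{vW}=:\gamma_v$ for every middle vertex $v$. Moreover, $\gamma_o\ne0$ and $c_{BW}=-\sum_v\gamma_v$. Hence $Z=-\sum_{v\text{ medium}}\gamma_v$, which is non-zero with conditional probability at least $1/3$.

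So each pair of non-twins has equal levels but different LLSM weights with probability at least $1/27$. For some choice of levels, this happens to at least $1/27$ of these pairs. Perturb the true weights slightly to make them admissible, ordering the middle alternatives within each level oppositely to their LLSM weights. By continuity, all these pairs are reversed.

(b) If no reversal is possible, all middle alternatives are twins by (a). They then induce a complete or an empty graph, and each of $B$ and $W$ is adjacent to all of them or to none. The latter contradicts 2-connectedness. Only the four listed designs remain.

These designs are tiered for every order of the middle alternatives. If $F$ is submultiplicative, Theorem~\ref{Theo1} applies. In the complete design, $y_i$ is the mean of row $i$ of $[x_{ij}]$ up to a constant, so the monotonicity of $F$ is enough.

Finally, suppose that $F$ is not submultiplicative and $G$ is one of the three incomplete designs. Choose $r,r'$ with $\theta<0$. Let one middle alternative $j$ be high and all others be medium. If $S$ and $T$ are the tiers of $B$ and $j$, multiplication by $\Lap$ confirms that
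\[
\varphi:=\varphi^{Bj}=\frac{\e_B-\one_S/n}{d_B}-\frac{\e_j-\one_T/n}{d_j}.
\]
For every medium $v$, we have $\varphi_v\ge0\ge\varphi_W$. At least one inequality is strict, since $v\in T$ or $W\in S$. Using \eqref{eqZ} and $(\Lap\varphi)_W=0$, we obtain
\[
y_B-y_j=\theta\sum_{v\text{ medium}}(\varphi_v-\varphi_W)<0.
\]
This inequality survives a small perturbation to admissible true weights.
\end{proof}

\section{Discussion} \label{Sec4}

Under compressive judgements, the choice of questions is decisive for the ranking. On a tiered design, all methods in Theorem~\ref{Theo1} preserve it. On a design that fails the test of Theorem~\ref{Theo2}, all smooth methods in Remark~\ref{Rem1} can reverse it.

\subsection{A comparison with the earlier guarantees}

Neither our assumption nor the interval assumption of \citet{Csato2025} implies the other. The interval assumption allows inconsistency in both directions but restricts the intensities. Compression allows arbitrary intensities but fixes the direction of inconsistency.

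For LLSM on the best-worst design, the absence of violations under compression can also be read from the closed form used by \citet{Csato2025}. The main additions here are the other methods and designs, and the converse statements. In particular, the reversal in the last part of the proof of Theorem~\ref{Theo4} involves a compared pair. Hence, for $n\ge4$ and a given response function, the best-worst LLSM weights are free of ordinal violations for all admissible true weights \emph{if and only if} the function is submultiplicative.

\subsection{A numerical illustration and other designs}

\begin{example} \label{Ex1}
Truncating the ratios of the true weights $(162,81,9,1)$ at $9$ gives $a_{12}=2$, while all other entries above the diagonal equal $9$. The LLSM weights for three designs are as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
Comparisons & $w_1$ & $w_2$ & $w_3$ & $w_4$\\
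\hline
$12,23,34,14$ (not tiered) & 0.431 & 0.444 & 0.102 & 0.023\\
$13,14,23,24$ (two tiers) & 0.450 & 0.450 & 0.050 & 0.050\\
$12,13,14,24,34$ (best-worst) & 0.562 & 0.277 & 0.131 & 0.030\\
\hline
\end{tabular}
\end{center}
The first design selects the wrong winner, although the scale is the only source of error. The second shows that ties between uncompared alternatives cannot be excluded in Theorem~\ref{Theo1}.
\end{example}

A 2-connected design without cycles of length three or four has no twins. By Theorem~\ref{Theo4}, truncation can therefore reverse at least $1/27$ of all pairs of its middle alternatives. The maximum difference design that contains all pairs with a rank difference of at least $k\ge2$ consists of a single segment. If it is 2-connected, Theorem~\ref{Theo3} shows that it is rank-preserving for LLSM only for $n=5$ and $k=2$.

\subsection{Limitations}

First, compression is an assumption about the decision-maker. It covers truncation, with or without rounding upwards to an integer. Random errors and rounding to the nearest integer can violate it.

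Second, the negative results concern the worst case, and their proofs use alternatives that are nearly equally good. They do not measure the size of the errors, and they do not contradict the good average performance of regular designs.

Third, both graph assumptions in Theorem~\ref{Theo3} are needed. The cycle $1,3,5,2,4,1$ and the path $1,5,2,4,3$ pass the test of Theorem~\ref{Theo2} but are not on the list. Outside these assumptions, we provide an exact test but no explicit classification.

\subsection{Open questions}

An explicit list of all connected rank-preserving designs remains to be found. We also do not know whether the conditions of Theorem~\ref{Theo2}, which are necessary for Harker's method, are sufficient for it. Finally, elicited matrices could show how much of their inconsistency is compressive, and so how much weight this guarantee deserves against robustness to random errors.

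\end{document}
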